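# Congestion in the Pareto UCB1\* Algorithm on the Two-Objective Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto UCB1\* picks uniformly among the arms whose upper confidence vectors are non-dominated, and its regret bound does not depend on the number of optimal arms. In this work, we ask how it shares its plays when the optimal arms are many. We consider two objectives whose rewards are bounded, have variances bounded away from zero, and are independent or positively quadrant dependent. For any means and any number $K\le T$ of arms, we show that with high probability the algorithm equalizes an explicit *load* across the optimal arms, up to a factor $O(\ln^9T)$. Equal loads can mean very unequal plays. Up to logarithmic factors, two crowded parts of a straight Pareto front are played in *inverse* proportion to their numbers of arms, and a steep front is played according to Zipf's law. For $K\le\sqrt T$, the harmonic mean size of the candidate set is $\tilde O(T^{1/3})$, even if every arm is optimal.

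## 1 Multi-Objective Multi-Armed Bandit

We consider a set $\mathcal K$ of $K$ arms, two objectives, and $T\ge K$ episodes. Each play of arm $k$ returns an independent reward $(X_1,X_2)\in[0,1]^2$ from a fixed distribution with mean $\boldsymbol\mu_k=[\mu_{k,1},\mu_{k,2}]$. Let $k(t)$ be the arm played in episode $t$. Let $n_k(t)$ and $\hat{\boldsymbol\mu}_k(t)$ be the number of plays and the average reward of arm $k$ before that episode. We write $n_k=n_k(T+1)$ for the final count, and $L=\ln T$.

A vector strictly dominates another if it is larger in both objectives. The optimal set $\mathcal K^*$ contains the arms whose mean is not strictly dominated. Following the idea of $\varepsilon$-dominance [4], we define

$$\varepsilon_{a,k}=\max\{0,\ \mu_{a,1}-\mu_{k,1},\ \mu_{a,2}-\mu_{k,2}\},\qquad \Delta_a=\max_k\min_i(\mu_{k,i}-\mu_{a,i}).$$

Thus $\varepsilon_{a,k}$ is what must be added to arm $k$ to make it as good as arm $a$ in both objectives. The gap $\Delta_a$ is zero exactly on $\mathcal K^*$, and the regret is $R(T)=\sum_an_a\Delta_a$.

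Regret ignores how the plays are divided within $\mathcal K^*$. The usual intention is to favour no optimal arm [1, 2], and the usual device is a uniform draw among the arms that look optimal. We study what this device achieves.

## 2 Pareto UCB1\*

Drugan and Nowe [2] extended UCB1 [3] to reward vectors. After playing each arm once, their Pareto UCB1 computes

$$u_{k,i}(t)=\hat\mu_{k,i}(t)+\beta_t/\sqrt{n_k(t)},\qquad i=1,2.$$

It then draws $k(t)$ uniformly from the candidate set $\mathcal C(t)$ of arms whose vector $\boldsymbol u_k(t)$ is not strictly dominated. Their $\beta_t$ depends on $|\mathcal K^*|$. Durand, Bordet and Gagné [1] removed this dependence by comparing each suboptimal arm with a single optimal arm. For two objectives, their Pareto UCB1\* uses $\beta_t^2=2\ln(t\sqrt[4]2)$, and their bound is

$$\mathbb E[R(T)]\le\sum_{k\notin\mathcal K^*}\left(\frac{8\ln(T\sqrt[4]2)}{\Delta_k}+\Big(1+\frac{\pi^2}3\Big)\Delta_k\right).\tag1$$

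The pseudo-code in [1] builds $\mathcal C(t)$ from the empirical means, whereas its Definition 1 and its proof use $\boldsymbol u_k(t)$. We follow the latter. Our proofs only need $\beta_t$ to be nondecreasing with $\sqrt{2\ln t}\le\beta_t\le1.7\sqrt L$, so they also cover Pareto UCB1.

For one objective, the allocation of UCB1 is well understood. Kalvit and Zeevi [5] showed that it splits its plays evenly between tied optimal arms. For Gaussian rewards and a fixed-horizon bonus, Han, Khamaru and Zhang [6] characterized the plays of all arms by a fixed-point equation. Up to constants, it says that the count $n$ of an optimal arm solves

$$\sum_k\min\{n,\ L/\Delta_k^2\}=T.\tag2$$

For several objectives, Drugan and Manderick [7] studied Pareto UCB variants aimed at fair use of the optimal arms, through regret bounds and experiments. Xu [8] proved balance guarantees for a different algorithm, under a separation condition and beyond a horizon that depends on the separation. We know of no counterpart of Equation 2 for Pareto UCB.

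Since $|\mathcal K^*|$ is absent from both the bonus and Equation 1, it is natural to run Pareto UCB1\* on a very large optimal set. How many optimal arms can it serve at once, and which ones?

## 3 Congestion in Pareto UCB1\*

We define the *load* of arm $a$ and the *effective horizon* by

$$\Lambda_a(n)=\sum_{k\in\mathcal K}\min\{n,\ L/\varepsilon_{a,k}^2\},\qquad S=K+\sum_{t=K+1}^T\frac1{|\mathcal C(t)|},$$

with $L/0=\infty$. The load is the left side of Equation 2 for a scalar bandit in which $a$ is the best arm and the gaps are $\varepsilon_{a,k}$. An arm that is always a candidate receives about $S-K$ plays. Note that $\Lambda_a(n)\ge K$ for $n\ge1$, and that $\sqrt T\le\max\{K,T/K\}\le S\le T$.

**Assumption 1.** For every arm, $X_1$ and $X_2$ have variance at least $\sigma^2>0$, and $\operatorname{Cov}(f(X_1),g(X_2))\ge0$ for all bounded nondecreasing $f$ and $g$.

The second condition is positive quadrant dependence [9], which includes independence. Throughout, $T$ is large enough in terms of $\sigma$. The symbol $\lesssim$ hides constants that depend only on $\sigma$, and $\tilde O,\tilde\Theta$ also hide fixed powers of $L$.

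**Theorem 1.** *Consider two objectives and $K\le T$ arms satisfying Assumption 1. With probability at least $1-11T^{-1/3}$, Pareto UCB1\* gives*

$$S\ \lesssim\ \Lambda_a(n_a)\ \lesssim\ L^9S\qquad\text{for every }a\in\mathcal K^*.$$

*On the same event, the upper bound holds for every arm, and the lower bound holds for every arm with $400\,n_a\Delta_a^2\le L$.*

Each optimal arm is thus played as if it were the best arm of its own scalar bandit, and all these bandits share the horizon $S$ up to logarithmic factors. No separation between the means is required.

**Corollary 1.** *Items (i)–(iii) hold with the probability of Theorem 1. In (ii)–(iv), the objectives are independent Bernoulli variables.*

*(i) Capacity. Under Assumption 1, $S\gtrsim T^{2/3}/L^9$. If $K\le\sqrt T$, the harmonic mean of $|\mathcal C(t)|$ over $K<t\le T$ is $\tilde O(T^{1/3})$. The exponent $1/3$ is attained.*

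*(ii) Inverse shares. Let the means be $[z,1-z]$, with $K_1$ values of $z$ evenly spaced over $[0.2,0.4]$ and $K_2$ over $[0.6,0.8]$. If $T^{1/3}\le K_1\le K_2\le\sqrt T$, the second part of the front receives $\tilde\Theta(TK_1/K_2)$ plays in total.*

*(iii) Zipf's law. Let $K\le T^{1/3}$ and $\boldsymbol\mu_k=[\frac12+\frac kT,\ \frac34-\frac k{2K}]$ for $k=1,\dots,K$. All arms are optimal, and $n_k=\tilde\Theta(T/k)$.*

*(iv) Regret. Let $4\le K\le T^{1/3}$ be even and $\Delta=\sqrt{K/T}$. Let half of the arms have means $[z,1-z]$ with $z$ evenly spaced over $[0.2,0.8]$, endpoints included. Let the others have mean $[0.2-\Delta,\,0.8-\Delta]$. Then $\mathbb E[R(T)]=\tilde O(\sqrt{T/K})$, whereas Equation 1 gives $\tilde\Theta(\sqrt{KT})$.*

For example, take $K_1\approx T^{1/3}$ and $K_2\approx T^{1/2}$ in (ii). The second part holds almost all the optimal arms, yet receives only a fraction $\tilde\Theta(T^{-1/6})$ of the plays.

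The main work is the upper bound, which says that similar arms cannot be served in parallel. Consider the area dominated by their upper confidence vectors, known as the hypervolume [10]. The noise in each play of a candidate increases a smoothed version of this area on average. The shrinking bonus removes area only at a rate proportional to the perimeter. The area cannot grow indefinitely, so few arms can be candidates together.

### 3.1 Preliminaries

**Fact 1** (Martingale Chernoff–Hoeffding bounds). *Let $Z_t$ be adapted to a filtration, and let $\mathbb E_t$ denote conditioning on the past. Each inequality below fails with probability at most $T^{-4}$.*

*(a) If $0\le Z_t\le H$, then $\sum Z_t\le2\sum\mathbb E_tZ_t+4HL$ and $\sum\mathbb E_tZ_t\le2\sum Z_t+8HL$.*

*(b) If $H_t\in[0,H]$ is predictable, $\rho>0$, $|Z_t|\le2H_t$ and $\mathbb E_tZ_t\ge-4\rho H_t$, then $-\sum Z_t\le6\rho\sum H_t+4HL/\rho$.*

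These follow from the usual exponential supermartingales, with parameter $\pm1/H$ in (a), and with Hoeffding's lemma and parameter $-\rho/H$ in (b).

**Definition 1** (Regular episodes). *Let $t_0=\max\{K,T^{1/3}\}$. An episode $t>t_0$ is regular if, for all $k$ and $i$,*

$$\tfrac1{10}\sqrt{L/n_k(t)}\ \le\ u_{k,i}(t)-\mu_{k,i}\ \le\ 3\sqrt{L/n_k(t)}.\tag3$$

*Let $\mathcal E$ be the event that every $t\in(t_0,T+1]$ is regular.*

By Hoeffding's inequality, the average of the first $n$ rewards of an arm in one objective deviates from its mean by more than $\sqrt{3\ln\max\{n,t_0\}/(2n)}$ with probability at most $2\max\{n,t_0\}^{-3}$. Summing over $n,k,i$ gives at most $10K/t_0^2\le10T^{-1/3}$. If no such deviation occurs, Equation 3 follows from $\ln t\ge L/3$ and $(\sqrt2-\sqrt{3/2})/\sqrt3>1/10$. Hence $\mathbb P[\mathcal E]\ge1-10T^{-1/3}$.

**Lemma 1.** *In a regular episode $t$:*

*(a) If $a\in\mathcal C(t)$, then $\Delta_a\le3\sqrt{L/n_a(t)}$, and $n_k(t)\ge\frac1{1600}\min\{n_a(t),L/\varepsilon_{a,k}^2\}$ for every $k$.*

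*(b) If $n_a(t)\le n$ and $400\,n\Delta_a^2\le L$, then some $k\in\mathcal C(t)$ has $n_k(t)\le3600\min\{n,L/\varepsilon_{a,k}^2\}$.*

*Proof.* (a) For each $k$ there is an $i$ with $u_{k,i}\le u_{a,i}$, so that

$$\tfrac1{10}\sqrt{L/n_k(t)}\le\mu_{a,i}-\mu_{k,i}+3\sqrt{L/n_a(t)}.$$

Bounding $\mu_{a,i}-\mu_{k,i}$ by $\varepsilon_{a,k}$ gives the second claim. Choosing the arm $k$ that dominates $a$ the most, as in [1], gives the first.

(b) Some candidate $k$ has $u_{k,i}\ge u_{a,i}$ for both $i$. Therefore

$$3\sqrt{L/n_k(t)}\ge\max_i(\mu_{a,i}-\mu_{k,i})+\tfrac1{10}\sqrt{L/n}.$$

The right side is at least $\varepsilon_{a,k}$. It is also at least $\frac1{20}\sqrt{L/n}$, because the maximum is at least $-\Delta_a$. ∎

Our potentials use the standard quadratic smoothing of a maximum [11].

**Definition 2** (Smoothed maximum). *For $\delta>0$, $r\ge1$ and a finite family of reals $(x_j)$, let*

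$$\Phi_{\delta,r}(x)=\max\Big\{\sum_j\big(p_jx_j-\tfrac\delta2p_j^2\big)\ :\ p_j\in[0,1],\ \sum_jp_j\le r\Big\}.$$

The maximizing *weights* are $p_j=\min\{1,(x_j-\theta)_+/\delta\}$, where the *threshold* $\theta$ is the smallest nonnegative number for which they sum to at most $r$. The function $\Phi_{\delta,r}$ is nonnegative and convex, with gradient $p$. Nonpositive entries can be deleted without changing it. Raising or adding an entry cannot lower $\theta$, and so cannot raise the other weights.

**Lemma 2.** *Let entry $k$ vary over an interval $I$ while the others are fixed. Let $f$ be the maximum of $0$ and the other entries. Then*

$$p_k(s')-p_k(s)\ge(s'-s)/(2\delta)\qquad\text{for all }s<s'\text{ in }I\tag4$$

*in each of the following cases.*

*(a) $r=1$ and $I=[f,f+\delta]$.*

*(b) $\delta=8\gamma$ and $I=[x,x+\gamma]$, where $x,f>0$ and $|x-f|\le\gamma$, for some power of two $r$ not exceeding the number of entries.*

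*Proof.* Suppose that, throughout $I$, entry $k$ and the largest other entry $j$ both lie in $[\theta,\theta+\delta]$. Let $\theta\le\theta'$ be the thresholds at $s$ and $s'$. Then $p_k$ increases by $(s'-s-\theta'+\theta)/\delta$, which proves Equation 4 if $\theta'=\theta$. Otherwise the weights at $s'$ sum to $r$. The increase of $p_k$ is then at least the decrease of $p_j$, which is $(\theta'-\theta)/\delta$. Averaging the two estimates proves Equation 4. It remains to check the supposition.

(a) We have $\theta\le f$. If $f=0$, then $\theta=0$ and the claim is immediate. If $f>0$, entry $k$ cannot exceed $\theta+\delta$, since it would have weight one while $j$ had positive weight. So both entries lie in $[\theta,\theta+\delta]$.

(b) Let $b=\min\{x,f\}$, and let $q\ge2$ be the number of entries that are at least $b$. These entries stay in $[b,b+\delta/4]$. Choose a power of two $r\in(q/4,q/2]$. The total weight is at most $q/4$ at threshold $b$, and at least $3q/4$ at any threshold up to $b-3\delta/4$. So $b-3\delta/4<\theta\le b$, and all $q$ entries lie in $[\theta,\theta+\delta]$. ∎

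### 3.2 The capacity of a strip

**Proposition 1.** *Under Assumption 1, there is a constant $C_0=C_0(\sigma)$ with the following property. Let $m$ be an integer with $C_0L^9\le m\le T$, and let $\rho=\sqrt{L/m}$ and $C_1=120^2$. Let $A$ be a fixed nonempty set of arms whose means in one objective lie in an interval of length $\rho/40$. Outside an event of probability $O(T^{-4})$, if $\mathcal E$ holds and $n_k\ge C_1m$ for all $k\in A$, then*

$$m|A|\lesssim L^8S.$$

*Proof.* By symmetry, suppose that $\mu_{k,1}\in[\alpha,\alpha+\rho/40]$ on $A$. Put $w=m\rho$, so that $\rho w=L$.

**Positions.** Assign arm $k$ to the *block* $b_k=\lfloor\mu_{k,2}/\rho\rfloor$. At the cost of a factor four, we keep only the arms of $A$ in one residue class of blocks modulo four. Define the position of arm $k$ by

$$x_k=m\,(u_{k,1}-\alpha-\rho/20),\qquad y_k=m\,(u_{k,2}-b_k\rho).$$

Call $k\in A$ *active* if $n_k(t)\ge m$ and $x_k>0$. In a regular episode, Equation 3 has three consequences.

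- An arm with $m\le n_k(t)<2m$ is active, and an arm with $n_k(t)\ge C_1m$ is not.
- An active arm has $x_k\in(0,3w]$ and $y_k\in(0,4w)$.
- If $k$ is an active candidate, no active arm of its block has a position strictly dominating that of $k$. Also, every active arm $j$ of a higher block has $x_j\le x_k$, because $u_{j,2}>u_{k,2}$.

**Steps.** An *active play* is a play of an active arm in a regular episode. Let $P$ be the number of active plays. We split each episode into two stages: the played arm is updated with $\beta_t$ fixed, and then $\beta_t$ is raised to $\beta_{t+1}$.

In the first stage of an active play with count $n$, the position moves by $(\xi,\eta)$, where

$$\xi=\frac{m\,(X_1-\hat\mu_{k,1})}{n+1}-m\beta_t\Big(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\Big),$$

and $\eta$ is the same expression for the second objective. Given the past and $k(t)$, Equation 3 gives

$$|\mathbb E\xi|,\ |\mathbb E\eta|\le4\rho,\qquad|\xi|,\ |\eta|\le2.$$

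A centred variable $Z\in[-1,1]$ with variance at least $\sigma^2$ has $\mathbb EZ_+\ge\sigma^2/2$, and hence $\mathbb P[Z>\sigma^2/4]\ge\sigma^2/4$. Put $\kappa=\sigma^2/(8C_1)$, and call a play *upward* if $\xi,\eta\ge\kappa$. Since $m/(n+1)\ge1/C_1$ and $4\rho\le\kappa$, Assumption 1 shows that an active play is upward with conditional probability at least $\sigma^4/16$.

We use two nonnegative potentials that depend only on the positions of the active arms. Neither decreases when a coordinate is raised or an arm is added. Thus only the first stage of an active play can lower them. Under the conditions of the proposition, no arm is active at time $T+1$, so both potentials end at zero. For each potential, therefore,

$$\text{the first-stage increments of the active plays sum to at most }0.\tag5$$

**Step 1: close races are rare.** Place the blocks, in order, at the leaves of a balanced binary tree with $O(L)$ levels. A *group* is the set of arms below one node. Let $\gamma=c_0/(\rho L^4)$, where $c_0$ is a small constant fixed in Step 3. We take $C_0\ge c_0^{-2}$, so that $\gamma\ge1$. Until $c_0$ is fixed, implicit constants do not depend on it.

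Call an active arm $k$ *close* if, in some group containing $k$ and another active arm, $x_k$ is within $\gamma$ of the largest $x_j$ among the other active arms. Let $Q$ be the number of active plays of close arms.

The first potential is the sum of $\Phi_{8\gamma,r}(x_j: j\text{ active in the group})$ over all groups and all powers of two $r\le K$. Its derivative $h$ in the coordinate of the played arm satisfies $0\le h\lesssim L^2$. By convexity, its increment is at least $h\xi$. For an upward play of a close arm, Lemma 2(b) adds at least

$$\int_0^\kappa\frac{s}{16\gamma}\,ds=\frac{\kappa^2}{32\gamma}.$$

Let $Q^\uparrow$ be the number of such plays. Equation 5 and Fact 1(b) give

$$\frac{\kappa^2}{32\gamma}\,Q^\uparrow\le-\sum h\xi\lesssim\rho L^2P+L^3/\rho=\rho L^2(P+m).$$

Fact 1(a) gives $Q\lesssim Q^\uparrow+L$, so

$$Q\lesssim c_0L^{-2}(P+m)+L.\tag6$$

**Step 2: every upward play gains area.** For each block and each $\delta\in\{2\kappa,4\kappa,8\kappa,\dots\}$ with $\delta\le32w$, define

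$$F_\delta=\int_0^\infty\Phi_{\delta,1}(x_j:y_j\ge z)\,dz,\qquad G_\delta=\int_0^\infty\Phi_{\delta,1}(y_j:x_j\ge s)\,ds,$$

where $j$ ranges over the active arms of the block. Both are smoothed hypervolumes. The second potential is the sum of all the $F_\delta$ and $G_\delta$.

Fix an active arm $k$ at position $(x,y)$. Within its block, let

- $p_\delta(s,z)$ be the weight of an entry $s$ added to $(x_j:j\ne k,\ y_j\ge z)$;
- $\tilde p_\delta(s,z)$ be the weight of an entry $z$ added to $(y_j:j\ne k,\ x_j\ge s)$.

Put $\varphi=\sum_\delta(p_\delta+\tilde p_\delta)$ on $(0,\infty)^2$, and $\varphi=0$ elsewhere. This function is nondecreasing in each argument and bounded by some $J\lesssim L$.

As a function of the position of $k$, the potential is a constant plus $\int_0^x\int_0^y\varphi$. Its increment is therefore $Y+V_1+V_2$, where

$$
\begin{aligned}
Y&=\xi\int_0^{y+\eta}\varphi(x,z)\,dz+\eta\int_0^x\varphi(s,y)\,ds,\\
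V_1&=\int_0^{y+\eta}\!\int_x^{x+\xi}\big(\varphi(s,z)-\varphi(x,z)\big)\,ds\,dz,\\
V_2&=\int_0^x\!\int_y^{y+\eta}\big(\varphi(s,z)-\varphi(s,y)\big)\,dz\,ds.
\end{aligned}
$$

By monotonicity, both inner integrals are nonnegative whatever the signs of $\xi$ and $\eta$.

*The term $Y$.* Define

$$g_k=\int_0^y\varphi(x,z)\,dz+\int_0^x\varphi(s,y)\,ds.$$

Then $|Y|\le2(g_k+2J)$. The factor multiplying $\xi$ is a nondecreasing function of $X_2$, so Assumption 1 gives $\mathbb EY\ge-4\rho(g_k+2J)$. We also claim that

$$\sum_{k\text{ active in a block}}g_k\lesssim Lw.\tag7$$

To see this, fix $\delta$. At each height $z$ the weights sum to at most one, so the terms $\int_0^{y_k}p_\delta(x_k,z)\,dz$ sum to at most $4w$. Next, $\int_0^{x_k}p_\delta(s,y_k)\,ds$ is the increase of $\Phi_{\delta,1}$ when $x_k$ is added to $(x_j:j\ne k,\ y_j\ge y_k)$. Adding it to a subfamily gives at least as large an increase. Inserting the arms in decreasing order of $y_k$ thus bounds the sum of these terms by the final value of $\Phi_{\delta,1}$, which is at most $3w$. The terms with $\tilde p_\delta$ are symmetric, and Equation 7 follows.

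*The terms $V_1$ and $V_2$.* We claim that every upward active play has

$$V_1+V_2\ge\kappa^2/128.\tag8$$

Let $D$ be the set of points that have a nonpositive coordinate or are weakly dominated by another active arm of the block. It is a closed down-set. For $s,z>0$,

$$(s,z)\in D\iff s\le f(z)\iff z\le\tilde f(s),$$

where $f(z)$ is the maximum of $0$ and $(x_j:j\ne k,\ y_j\ge z)$, and $\tilde f(s)$ is defined symmetrically.

Let $e\ge0$ be the smallest number with $(x-e,y-e)\in D$. Then $e\le\min\{x,y\}$. No point of $D$ strictly dominates $(x-e,y-e)$. This follows from minimality if $e>0$, and from $k$ being a candidate if $e=0$. Put $d=e+\kappa/2$, and choose an allowed $\delta\in[4d,8d)$. There are two cases.

- Suppose that $(x-e-d,\ y+\kappa/2)\in D$. For $z\in(y-e,\ y+\kappa/2]$, we have $x-e-d\le f(z)\le x-e$. Hence $[x+\kappa/2,\ x+\kappa]\subset[f(z),f(z)+\delta]$. By Lemma 2(a), the inner integral of $V_1$ is at least $\kappa^2/(16\delta)$ for these $z$.

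- Otherwise, $x-e-d>0$. For $s\in[x-e-d,\ x-e]$, we have $y-e\le\tilde f(s)<y+\kappa/2$. Hence $[y+\kappa/2,\ y+\kappa]\subset[\tilde f(s),\tilde f(s)+\delta]$. By Lemma 2(a), the inner integral of $V_2$ is at least $\kappa^2/(16\delta)$ for these $s$.

In both cases the outer range has length $d>\delta/8$, which proves Equation 8.

Now combine Equations 5 and 8 with Fact 1(b), using $H_t=g_{k(t)}+2J\lesssim Lw$ on active plays and $H_t=0$ otherwise. By Fact 1(a), $P$ is at most a constant times the number of upward active plays, plus $O(L)$. We obtain

$$P\lesssim\rho\sum_{\text{active plays}}g_{k(t)}+\rho LP+L^2m.$$

Since $\rho L\le L^{-3}$, the middle term can be absorbed:

$$P\lesssim\rho\sum_{\text{active plays}}g_{k(t)}+L^2m.\tag9$$

**Step 3: few blocks hold a candidate that is not close.** Fix a regular episode and an active candidate $k$ that is not close. In each group containing it, $k$ either has the strictly largest $x$-coordinate among the active arms, or trails the largest by more than $\gamma$. At most one arm leads the root group. For any other such $k$, *mark* the smallest group in which it trails.

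A marked group is either a block, or it is marked by the unique leader of one of its two children. So it accounts for at most two blocks.

Suppose that $k$ and $k'$ mark different groups at the same level, with the group of $k'$ lower. As $k'$ is a candidate, $x_{k'}$ is at least every active $x$-coordinate in the group of $k$. Thus $x_{k'}>x_k+\gamma$. Each level therefore has at most $3w/\gamma+1$ marked groups. Since $w/\gamma=L^5/c_0$, only $O(L^6/c_0)$ blocks contain an active candidate that is not close.

By Equation 7, the values $\rho g_k$ sum to $O(L^2)$ in each block. Plays of close arms thus contribute $O(L^2Q)$ to Equation 9. For the remaining plays we use the uniform draw. Their contribution in episode $t$ has conditional expectation $O\big(L^8/(c_0|\mathcal C(t)|)\big)$. By Fact 1(a) and Equation 6,

$$P\lesssim L^2Q+L^8S/c_0+L^2m\lesssim c_0P+L^8S/c_0+L^2m.$$

Fixing $c_0$ small enough gives $P\lesssim L^8S+L^2m$.

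Finally, Fact 1(a) gives $m\le n_k\lesssim S$ for a fixed $k\in A$. Each retained arm is played $m$ times with a count in $[m,2m)$, and those plays that occur after $t_0$ are active. So $P\ge m|A|-t_0$, and $t_0\le S$ completes the proof. ∎

### 3.3 Proof of Theorem 1

We work on $\mathcal E$. We apply Fact 1 and Proposition 1 to $O(T^2)$ deterministic choices of parameters, so all these applications succeed except with probability $O(T^{-2})$.

**Lower bound.** Fix $a$ and an integer $1\le n\le T$ with $400\,n\Delta_a^2\le L$. For $t>K$, let $Z_t$ indicate that the played arm $k$ has $n_k(t)\le3600\min\{n,L/\varepsilon_{a,k}^2\}$. Then $\sum Z_t\le3600\Lambda_a(n)$.

Take $n=n_a$. Lemma 1(b) gives $\mathbb E_tZ_t\ge1/|\mathcal C(t)|$ for all $t>t_0$. By Fact 1(a),

$$S\le K+T^{1/3}+7200\Lambda_a(n_a)+8L.$$

Since $K\le\Lambda_a(n_a)$ and $S\ge\sqrt T$, this yields $S\lesssim\Lambda_a(n_a)$.

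**Upper bound.** Suppose first that $a$ is not played after $t_0$. If $t_0=K$, then $\Lambda_a(n_a)=K\le S$. Otherwise $\Lambda_a(n_a)\le KT^{1/3}\le T/K\le S$.

Now suppose that the last play of $a$ comes after $t_0$. Lemma 1(a) at that play gives

$$\Delta_a\le5\sqrt{L/n_a},\qquad n_k\ge\tfrac1{3200}\min\{n_a,L/\varepsilon_{a,k}^2\}\quad\text{for all }k.\tag{10}$$

For each power of two $M\le n_a$, let $A_M=\{k:\varepsilon_{a,k}\le\sqrt{L/M}\}$. Then

$$\Lambda_a(n_a)\le2\sum_MM|A_M|.$$

Every $k\in A_M$ has $\mu_{k,i}\ge\mu_{a,i}-\sqrt{L/M}$ in both objectives. By the definition of $\Delta_a$ and Equation 10, it also has $\mu_{k,i}\le\mu_{a,i}+5\sqrt{L/M}$ in at least one. So $A_M$ is the union of the two deterministic sets

$$A_{M,i}=\{k\in A_M:\ \mu_{k,i}\le\mu_{a,i}+5\sqrt{L/M}\},\qquad i=1,2.$$

Put $m=M/2^{26}$. The $i$-th means of $A_{M,i}$ lie in an interval of length $6\sqrt{L/M}\le\frac1{40}\sqrt{L/m}$. By Equation 10, its arms have $n_k\ge M/3200\ge C_1m$.

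If $m\ge C_0L^9$, Proposition 1 gives $M|A_M|\lesssim L^8S$, and there are $O(L)$ such values of $M$. The smaller values contribute $O(L^9K)$ in total. Since $K\le S$, we obtain $\Lambda_a(n_a)\lesssim L^9S$. ∎

### 3.4 Proof of Corollary 1

**(i)** Let $B=\max_a\Lambda_a(n_a)\lesssim L^9S$. The arms not played after $t_0$ have at most $t_0\le S$ plays in total. Among the others, consider those with $n_a\in[M,2M)$ for a power of two $M$. Such arms exist only if $M\le B$.

Draw a grid of side $\ell=\sqrt{L/M}$. By Equation 10, these arms have $\Delta_a\le5\ell$, so their means occupy at most seven squares on each diagonal of the grid. They thus occupy $O(\sqrt M)$ squares.

If two of them, $a$ and $k$, share a square, then $k$ contributes at least $M\ge n_k/2$ to $\Lambda_a(n_a)$. Each square therefore receives at most $2B$ plays. Summing over $M$ gives $T\lesssim S+B^{3/2}$, so $S\gtrsim T^{2/3}/L^9$. For $K\le\sqrt T$, the harmonic mean is $(T-K)/(S-K)=\tilde O(T^{1/3})$. Sharpness is shown in (ii).

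**(ii)** Let $a$ belong to part $i$. The $j$-th neighbour of $a$ on either side within that part has $\varepsilon_{a,k}$ of order $j/K_i$. The arms of the other part have $\varepsilon_{a,k}\ge0.2$. Summing gives

$$n+K_i\sqrt n\ \lesssim\ \Lambda_a(n)\ \lesssim\ L\,(n+K_i\sqrt n+K).\tag{11}$$

By (i), $LK=o(S)$. Theorem 1 then gives $n_a=\tilde\Theta(\min\{S,S^2/K_i^2\})$, so part $i$ receives

$$T_i=\tilde\Theta\big(\min\{K_iS,\ S^2/K_i\}\big)$$

plays. Since $T_i\le T\le K_i^3$, either branch of the minimum forces $S=\tilde O(K_i^2)$. Hence $T_i=\tilde\Theta(S^2/K_i)$.

From $T_1+T_2=T$, we get $S=\tilde\Theta(\sqrt{TK_1})$ and $T_2=\tilde\Theta(TK_1/K_2)$. With $K_1=K_2=\lceil T^{1/3}\rceil$, the harmonic mean in (i) is $\tilde\Theta(T^{1/3})$.

**(iii)** For $k\le a$ we have $L/\varepsilon_{a,k}^2\ge T$. For $k>a$ we have $\varepsilon_{a,k}=(k-a)/(2K)$. Thus

$$a\,n_a\le\Lambda_a(n_a)\le a\,n_a+7LK^2.$$

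Theorem 1 gives $n_a\lesssim L^9S/a$, and summing over $a$ gives $S\gtrsim T/L^{10}$. So $LK^2=o(S)$, and the lower bound gives $n_a\gtrsim S/a$. Since $S\le T$, the claim follows.

**(iv)** Some optimal arm $a$ with $z\ge1/2$ has $n_a\le4T/K$. As in Equation 11, and using $K^3\le T$, its load is $O(LT/K)$. Hence $S\lesssim LT/K$.

The suboptimal arms share one mean, so their total number of plays is at most the load of the most played among them. This is $\tilde O(T/K)$ by Theorem 1. The failure event adds at most $11T^{2/3}\le11T/K$ plays in expectation. Multiplying by $\Delta$ gives the result. ∎

**Remark 1** (Some condition on dependence is needed). Take $K=\lfloor T^{1/3}\rfloor$ identical arms with $X_1$ a fair coin and $X_2=1-X_1$. A least-played arm maximizes $u_{k,1}+u_{k,2}$, so it is always a candidate. By Fact 1(a), with high probability the sum of $1/|\mathcal C(t)|$ over the episodes in which the minimum count has any given value is $O(L)$. Hence $n_a\gtrsim S/L$ and $\Lambda_a(n_a)\gtrsim KS/L$ for every arm. The upper bound of Theorem 1 fails.

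**Remark 2** (The uniform draw causes the imbalance). Suppose that we play a least-played candidate instead. The analysis in [1] does not use the selection rule, and neither do Lemma 1 and the bound on $\mathbb P[\mathcal E]$. On $\mathcal E$, Lemma 1(b) with $n=n_a(t)$ gives $n_k\le3600\,n_a+T^{1/3}$ for every arm $k$ and every optimal arm $a$. The polynomial imbalances in (ii) and (iii) then disappear.

## 4 Conclusion

We have shown that, for two objectives satisfying Assumption 1, Pareto UCB1\* equalizes the loads of the optimal arms up to a polylogarithmic factor. This extends the scalar allocation law to vector rewards at that level of precision. The size of the optimal set is absent from the regret bound of [1], but it can reverse the shares of two parts of the front, and it can bring the regret below that bound by a factor of order $K$, up to logarithms.

We have not optimized the factor $L^9$, so our results identify polynomial rates rather than constants at moderate horizons. The allocation with three or more objectives, or with intermediate negative correlation, remains open.
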